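# THE DIMENSION OF DIRECTIONAL DECISIONS: SHARP BOUNDS FOR CONTINUOUS IDENTIFIABILITY TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that predicts a summary of a $d\times d$ information matrix must keep enough coordinates to tell which action leaves a queried direction least ambiguous. For the null-exposure cost, the known lower bound for continuous summaries is $\lfloor d^2/4\rfloor+1$, and it assumes that every direction may be queried. We show that the exact answer is $d(d+1)/2$, and that any $d-1$ linearly independent queries already force it. More generally, queries spanning $m$ dimensions require $(m+1)d-m(m+1)/2$ coordinates. Polynomial targets attain this number when $m\in\{1,2,d-1,d\}$, which settles every query set for $d\le4$. In all other cases, twice this number plus one suffices. We also quantify the loss from keeping only $q$ coordinates. With unrestricted queries, removing one coordinate raises minimax regret from zero to its largest possible value. With a single query, minimax regret is exactly $1/(q+1)$ until it vanishes at $q=2d-1$. With $m$ orthonormal queries, it has order $m/(m+q)$ for $q\le md/32$. The main tool is a Borsuk–Ulam argument in which eigenvalues cross the rank threshold at separated scales.

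## 1 INTRODUCTION

A sensing action constrains some directions of an unknown state and leaves others ambiguous. Epistemic forward models (Anonymous, 2027) describe this outcome by an information matrix and select actions through a directional cost. Their main theorem bounds the dimension of any continuous target that supports optimal selection. The bound is sharp for a ridge cost. For the null-exposure cost, which is defined by a thresholded eigenspace, it gives $\lfloor d^2/4\rfloor+1$ coordinates, about half of the full matrix.

That result leaves three possible routes to compression. A target might discard eigenvalues and retain only the eigenspace. It might serve only a few queries, such as the coordinate axes. It might also accept a small regret. This paper asks: **How many continuous coordinates can each of these routes save? The answer has three parts.**

First, we prove a **dimension lower bound for every query set**. Theorem 1 replaces $\lfloor d^2/4\rfloor+1$ by the optimal $d(d+1)/2$, while requiring correct decisions for only $d-1$ independent directions. The earlier proof examines projectors of one rank. Ours shows that the requirements of successive ranks add.

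Second, we construct **targets that attain the bound**. One query needs exactly $2d-1$ coordinates, and queries spanning a plane need exactly $3d-3$. For a four-dimensional pose, the optimal dimension is therefore $7$, $9$, or $10$, depending on the queries. The previous lower bound was $5$, even with all queries allowed.

Third, we determine the **regret of targets that are too small**. Theorem 2 gives the exact minimax regret at every dimension, both for unrestricted queries and for one query. For orthonormal queries, it gives the optimal order up to a constant fraction of the sufficient dimension.

## 2 RELATED WORK

**Decision-sufficient representations.** The closest result is Theorem 1 of Anonymous (2027), whose costs and notion of sufficiency we adopt. Its null-exposure bound follows by embedding one Grassmannian. Ye et al. (2026) study sufficient linear measurements for linear optimization. For families of linear tasks, Katende (2026) expresses the required continuous dimension through the rank of the stacked tasks. The ridge cost reduces to this linear situation after a change of variables, and we include it only for comparison. Null exposure is discontinuous, and its required dimension can greatly exceed the number of tasks.

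**Continuous encodings and topological obstructions.** Antipodal arguments are a standard source of lower bounds for continuous encoders (DeVore et al., 1989). Wagstaff et al. (2022) show that Deep Sets can lose all worst-case accuracy when one latent coordinate is removed. Adaptive measurements behave very differently (Krieg et al., 2024) and are not considered here. Our proof for unrestricted queries is a matrix version of the usual proof of the topological Radon theorem (Bajmóczy & Bárány, 1979; Matoušek, 2003). That argument chooses the query after finding a collision. Queries fixed in advance require the multiscale construction of Lemma 2.

**Recovering properties of positive matrices.** Heinosaari et al. (2013) and Kech et al. (2015) bound measurement counts in quantum tomography by embedding obstructions. Carmeli et al. (2016) identify properties of a state that cannot be decided without full tomography, and use the decomposition into positive and negative parts that also appears below. Those results concern linear measurements. Our lower bounds allow any continuous encoder and any decision rule.

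## 3 COUNTING WHAT A DIRECTIONAL DECISION NEEDS

Fix $d\ge2$, $\epsilon\in(0,1)$, and $\rho>0$. Let $\mathbb S^d$ be the space of real symmetric $d\times d$ matrices, of dimension $D=d(d+1)/2$, and let $\mathbb S^d_+$ be its positive semidefinite cone. For $\Gamma\in\mathbb S^d_+$ with largest eigenvalue $\lambda_1(\Gamma)$, let $P(\Gamma)$ be the spectral projector for the eigenvalues strictly above $\epsilon\lambda_1(\Gamma)$. In particular, $P(0)=0$. The null-exposure and ridge kernels are

$$K_\epsilon(\Gamma)=I-P(\Gamma),\qquad K_\rho(\Gamma)=(\Gamma+\rho I)^{-1}.\tag{1}$$

For a kernel $K$, an action with geometry $\Gamma$ has cost $c_g(\Gamma)=g^\top K(\Gamma)g$ in the unit direction $g$. The kernel is $K_\epsilon$ unless stated otherwise.

A *query set* is a nonempty set $G$ of unit vectors, finite or infinite. We associate with it the integers

$$m=\dim\operatorname{span}G,\qquad s=\dim\operatorname{span}\{gg^\top:g\in G\},\qquad N=(m+1)d-\frac{m(m+1)}2.\tag{2}$$

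**Definition 1 (Regret and sufficiency on a query set).** The regret of a target $T:\mathbb S^d_+\to\mathbb R^q$ is

$$\operatorname{Reg}_G(T)=\inf_\delta\ \sup\Big[c_g(\Gamma^{\hat a})-\min_{a\in\mathcal A}c_g(\Gamma^a)\Big],\qquad \hat a=\delta\big(g,(T(\Gamma^a))_{a\in\mathcal A}\big).\tag{3}$$

The rule $\delta$ is arbitrary. The supremum runs over $g\in G$, finite nonempty action sets $\mathcal A$, and assignments $\Gamma^a\in\mathbb S^d_+$. The target is *sufficient on $G$* if some rule always selects an optimal action. We write $q_G$ for the least dimension of a continuous sufficient target, and $R_G(q)$ for the infimum of Eq. (3) over continuous targets of dimension $q$.

When $G$ is the whole unit sphere, this is the sufficiency of Anonymous (2027).

**Theorem 1 (Dimension required by a query set).** *Let $G$ be any query set.*

*(i) Every continuous target sufficient on $G$ has dimension at least $N$.*

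*(ii) This bound is attained for $m\in\{1,2,d-1,d\}$:*

$$q_G=\begin{cases}2d-1,&m=1,\\ 3d-3,&m=2,\\ d(d+1)/2,&m\ge d-1.\end{cases}\tag{4}$$

*(iii) In all cases, $q_G\le\min\{D,\ 2N+1,\ d+s(d-1)\}$. Hence $q_G=\Theta(md)$ with absolute constants. If the queries are linearly independent, then $q_G\le N+m(m-1)/2$.*

*(iv) For the ridge kernel, the least dimension is $s$.*

The count in part (i) can be written as

$$N=\sum_{k=1}^d\big(1+\min\{m,d-k\}\big).\tag{5}$$

When the $k$th eigenvalue crosses the threshold, the target needs one coordinate to record the crossing. It needs $\min\{m,d-k\}$ more to record how the new eigenvector meets the queries. Continuity prevents it from reusing the coordinates spent on earlier eigenvectors, because the new eigenvalue may be arbitrarily close to the threshold.

The two kernels thus differ sharply on restricted queries. For the $d$ coordinate axes, ridge decisions need $d$ coordinates, whereas null-exposure decisions need $d(d+1)/2$. Appendix A contains all proofs.

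**Corollary 1 (Four-dimensional pose).** *For $d=4$, the value of $q_G$ is $7$ if the queries span a line, $9$ if they span a plane, and $10$ otherwise.*

A target below these dimensions must make errors. The next theorem measures them.

**Theorem 2 (Regret from missing coordinates).** *Let $q\ge0$ be an integer.*

*(i) If $G$ is the whole unit sphere, then $R_G(q)=1$ for $q<D$ and $R_G(q)=0$ for $q\ge D$. The same holds for the ridge kernel with $1/\rho$ in place of $1$.*

*(ii) If $G$ consists of one vector, then*

$$R_G(q)=\begin{cases}1/(q+1),&q\le2d-2,\\0,&q\ge2d-1.\end{cases}\tag{6}$$

*(iii) If $G$ consists of $m$ orthonormal vectors and $q\le md/32$, then*

$$\frac1{512}\cdot\frac m{m+q}\ \le\ R_G(q)\ \le\ \frac{2m}{m+q}.\tag{7}$$

*These statements also hold for the expected regret of randomized rules.*

The dimension bounds do not depend on having singular or very large matrices. Excluding both saves one coordinate, corresponding to overall scale.

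**Proposition 1 (Normalized geometry).** *Suppose geometries are restricted to positive definite matrices of trace one. Then every continuous target sufficient on $G$ has dimension at least $N-1$. This bound is attained for $m\in\{1,2,d-1,d\}$.*

## 4 TARGETS THAT ATTAIN THE BOUNDS

The full matrix is a sufficient target of dimension $D$. This section describes three smaller targets.

### 4.1 Spectral Moments

Choose $g_1,\dots,g_s\in G$ whose outer products form a basis of $\operatorname{span}\{gg^\top:g\in G\}$. The moment target is

$$T_{\rm mom}(\Gamma)=\Big((\operatorname{tr}\Gamma^j)_{1\le j\le d},\ (g_i^\top\Gamma^jg_i)_{1\le i\le s,\ 1\le j\le d-1}\Big).\tag{8}$$

It has $d+s(d-1)$ coordinates and is optimal for one query.

### 4.2 Queries in a Plane

For all queries in a plane, Eq. (8) uses $4d-3$ coordinates. Spectral factorization removes $d$ of them. Let $d\ge3$, and choose an orthonormal basis whose first two vectors span the query plane. Write

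$$\Gamma=\begin{pmatrix}A&B^\top\\B&C\end{pmatrix},\qquad \chi(z)=\det(zI-C),\qquad M(z)=B^\top(zI-C)^{-1}B,\tag{9}$$

where $A$ is $2\times2$. Define $a,b,c,f$ by

$$\chi M=\begin{pmatrix}a&b\\b&c\end{pmatrix},\qquad f=\chi\det M.\tag{10}$$

Appendix A.3 shows that $\chi+f$ is a monic polynomial of degree $d-2$, while $a,b,c$ are polynomials of degree at most $d-3$. The planar target is

$$T_{\rm pl}(\Gamma)=\big(A,\ \chi+f,\ a-c,\ b\big).\tag{11}$$

Each polynomial is stored through its coefficients of $z^0,\dots,z^{d-3}$, giving $3+3(d-2)=3d-3$ coordinates. The decoding step adapts the Feldtkeller equation for lossless two-port networks (Belevitch, 1968).

### 4.3 Distances to Level Sets

For a query $g$ and a budget of $j$ coordinates, define

$$C_i=\Big\{\Gamma\in\mathbb S^d_+:g^\top P(\Gamma)g\le\frac i{j+1}\Big\},\qquad T_{\rm lev}(\Gamma)=\big(\operatorname{dist}(\Gamma,C_i)\big)_{1\le i\le j},\tag{12}$$

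with distance measured in the Frobenius norm. This target is Lipschitz and attains the nonzero values in Eq. (6).

## 5 DISCUSSION AND CONCLUSION

Thresholding discards most of the spectral information in a matrix, yet it permits no continuous compression once the queries span $d-1$ dimensions. In particular, the ten-dimensional geometry predicted by Anonymous (2027) is minimal for null-exposure decisions, even if only the four pose axes are queried. Real savings are available when the queries have a small span, or when there are few queries and some regret is acceptable.

These are worst-case statements about targets, and they do not bound the average error of a trained model. The bounds for restricted queries use eigenvalues at or near the threshold. On a domain where no eigenvalue equals $\epsilon\lambda_1$, the projector is continuous and $s$ coordinates suffice. For $3\le m\le d-2$, we have determined $q_G$ only up to the bounds in Theorem 1. The order of regret for several orthonormal queries beyond the range of Eq. (7) also remains open.

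## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been checked by a proof assistant.

## REFERENCES

Anonymous. Epistemic forward models: Learning predictive states for action-conditioned future distinguishability. Under review at ICLR, 2027.

E. G. Bajmóczy and I. Bárány. On a common generalization of Borsuk's and Radon's theorem. *Acta Mathematica Academiae Scientiarum Hungaricae*, 34:347–350, 1979.

V. Belevitch. *Classical Network Theory*. Holden-Day, 1968.

C. Carmeli, T. Heinosaari, J. Schultz, and A. Toigo. Probing quantum state space: Does one have to learn everything to learn something? arXiv:1611.04388, 2016.

T. Cubitt, A. Montanaro, and A. Winter. On the dimension of subspaces with bounded Schmidt rank. *Journal of Mathematical Physics*, 49:022107, 2008.

R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63:469–478, 1989.

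T. Heinosaari, L. Mazzarella, and M. M. Wolf. Quantum tomography under prior information. *Communications in Mathematical Physics*, 318:355–374, 2013.

R. Katende. What must survive? Exact task-information–state frontiers under partial task revelation. arXiv:2609.21523, 2026.

M. Kech, P. Vrana, and M. M. Wolf. The role of topology in quantum tomography. *Journal of Physics A*, 48(26), 2015.

D. Krieg, E. Novak, and M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468, 2024.

J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, and I. Posner. Universal approximation of functions on sets. *Journal of Machine Learning Research*, 23, 2022.

H. Whitney. Differentiable manifolds. *Annals of Mathematics*, 37:645–680, 1936.

Y. Ye, S. Amin, and A. Ozdaglar. Learning decision-sufficient representations for linear optimization. arXiv:2603.18551, 2026.

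## A PROOFS OF THE DIMENSION AND REGRET BOUNDS

We use the Borsuk–Ulam theorem in the following form (Matoušek, 2003). If $i<j$, every continuous odd map from the unit sphere of a $j$-dimensional real normed space to $\mathbb R^i$ has a zero. In particular, this applies to the boundary of $[-1,1]^j$. For a symmetric matrix $X$, put $\|X\|_G=\sup_{g\in G}|g^\top Xg|$.

### A.1 Regret as the Diameter of a Fiber

The first lemma is a quantitative form of Theorem 1(i) of Anonymous (2027).

**Lemma 1.** *For either kernel and any target $T$,*

$$\operatorname{Reg}_G(T)=\sup\big\{\|K(\Gamma)-K(\Gamma')\|_G:T(\Gamma)=T(\Gamma')\big\}.\tag{13}$$

*A deterministic rule attains this value, and no randomized rule improves it. In particular, $T$ is sufficient on $G$ exactly when it determines $c_g$ for every $g\in G$.*

*Proof.* Denote the right side by $\omega$. Suppose $T(\Gamma)=T(\Gamma')$ and $c_g(\Gamma')-c_g(\Gamma)=\gamma>0$. Among $n$ actions, assign $\Gamma$ to one and $\Gamma'$ to the others. The input to the rule does not depend on the placement of $\Gamma$. For some placement, the rule therefore selects $\Gamma$ with probability at most $1/n$. Its expected regret is then at least $(1-1/n)\gamma$. Letting $n\to\infty$ proves the lower bound $\omega$.

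Conversely, put $\bar c_g(z)=\sup\{c_g(\Gamma):T(\Gamma)=z\}$, and select $\hat a$ minimizing $\bar c_g(T(\Gamma^a))$. For every action $a$,

$$c_g(\Gamma^{\hat a})\le\bar c_g(T(\Gamma^{\hat a}))\le\bar c_g(T(\Gamma^a))\le c_g(\Gamma^a)+\omega.\qquad\square$$

### A.2 Crossing the Threshold at Separated Scales

All null-exposure lower bounds for restricted queries follow from the next lemma. We allow $p=0$, in which case the cube is a point with empty boundary. We also allow $r=0$, in which case $Y$ is the whole cube.

**Lemma 2.** *Let $h:[-1,1]^p\to\mathbb R^r$ be continuous and odd, and put $Y=h^{-1}(0)$. Let $v_1(y),\dots,v_n(y)\in\mathbb R^d$, with $n\ge1$, be orthonormal vectors depending continuously on $y\in Y$. Put $P_k(y)=\sum_{j\le k}v_j(y)v_j(y)^\top$, with $P_0=0$. Suppose that $\eta>0$ satisfies the following conditions.*

*(a) For each $y\in Y$ on the boundary of the cube, some $k$ has $\|P_k(y)-P_k(-y)\|_G\ge\eta$.*

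*(b) For each $y\in Y$ and each $1\le k\le n$,*

$$\max\big\{\|P_k(y)-P_{k-1}(-y)\|_G,\ \|P_{k-1}(y)-P_{k-1}(-y)\|_G\big\}\ge\eta.$$

*Then every continuous $T:\mathbb S^d_+\to\mathbb R^q$ with $\operatorname{Reg}_G(T)<\eta$ has $q\ge n+p-r$.*

By the triangle inequality, condition (b) holds whenever

$$\|v_k(y)v_k(y)^\top\|_G\ge2\eta\quad\text{for all }k\text{ and }y.\tag{14}$$

*Proof.* For $u\in[0,1]^n$ and $y\in Y$, define

$$\Phi(u,y)=u_1\Big[\epsilon I+(1-\epsilon)\Big(v_1v_1^\top+\sum_{j=2}^nu_jv_jv_j^\top\Big)\Big]\in\mathbb S^d_+,\tag{15}$$

where $v_j=v_j(y)$. The largest eigenvalue is $u_1$, with eigenvector $v_1$. For $j\ge2$, the eigenvalue on $v_j$ is $u_1(\epsilon+(1-\epsilon)u_j)$. All remaining eigenvalues equal $\epsilon u_1$. Consequently, for $0\le k\le n$,

$$u_1,\dots,u_k>0,\quad u_{k+1}=\dots=u_n=0\quad\Longrightarrow\quad P(\Phi(u,y))=P_k(y).\tag{16}$$

For parameters $\alpha,\beta\in[0,1]^n$ and a point $x\in[-1,1]^n$, put

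$$u_j(x)=\beta_j\frac{1+x_j}2+\alpha_j\frac{1-x_j}2,\qquad \Psi(x,y)=T\big(\Phi(u(x),y)\big)-T\big(\Phi(u(-x),-y)\big).\tag{17}$$

The map $\Psi$ is odd in $(x,y)$ and jointly continuous in $(\alpha,\beta,x,y)$. If it has no zero on a compact set of pairs $(x,y)$, this remains true after a sufficiently small change of $(\alpha,\beta)$. Consider the compact subsets of $[-1,1]^n\times Y$ given by

$$\begin{aligned}E_k&=\{(x,y):\|P_k(y)-P_k(-y)\|_G\ge\eta\},\\ F_k&=\{(x,y):x_k=1,\ \|P_k(y)-P_{k-1}(-y)\|_G\ge\eta\}.\end{aligned}$$

We choose $\alpha,\beta$ so that $\Psi$ has no zero on any of these sets. Start from $\alpha=\beta=0$. At step $k$, assume that $\alpha_j,\beta_j>0$ for $j<k$, that $\alpha_j=\beta_j=0$ for $j\ge k$, and that $\Psi$ has no zero on $\bigcup_{j<k}(E_j\cup F_j)$.

First make $\beta_k$ positive and small enough to preserve this nonvanishing. On $F_k$, we now have $u_k(x)=\beta_k>0$ and $u_k(-x)=0$. By Eq. (16), the two matrices in Eq. (17) have projectors $P_k(y)$ and $P_{k-1}(-y)$. These differ by at least $\eta$ in $\|\cdot\|_G$, so Lemma 1 shows that $\Psi$ has no zero on $F_k$.

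Next make $\alpha_k$ positive and small enough to preserve nonvanishing on all the sets treated so far, including $F_k$. The two projectors are now $P_k(y)$ and $P_k(-y)$ for every $(x,y)$. By Lemma 1, $\Psi$ has no zero on $E_k$. This completes step $k$.

After step $n$, extend $\Psi$ continuously to $[-1,1]^{n+p}$ by the Tietze theorem. Replace the extension by its odd part, which leaves the values on $[-1,1]^n\times Y$ unchanged. Suppose that $q+r<n+p$. The Borsuk–Ulam theorem then gives a boundary point $(x,y)$ with $\Psi(x,y)=0$ and $h(y)=0$. Thus $y\in Y$, and $(x,y)$ lies in no $E_k$. By (a), $y$ is not a boundary point of $[-1,1]^p$, so $|x_k|=1$ for some $k$. Negating $(x,y)$ if necessary, we may assume $x_k=1$. Condition (b) places this zero in $F_k$ or, when $k\ge2$, in $E_{k-1}$. This is a contradiction. $\square$

### A.3 Proof of the Dimension Bounds

*Proof of Theorem 1.* **Part (i).** Choose linearly independent $g_1,\dots,g_m\in G$, and put $m_k=\min\{m,d-k\}$. We first construct an orthonormal basis $e=(e_1,\dots,e_d)$ such that, for $1\le k<d$,

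$$e_1,\dots,e_k,g_1,\dots,g_{m_k}\text{ are independent},\qquad g_i^\top e_k\ne0\quad(i\le m_k).\tag{18}$$

Suppose $e_1,\dots,e_{k-1}$ have been chosen. Their orthogonal complement has dimension $d-k+1$. The projections of $g_1,\dots,g_{m_k}$ onto it are independent, since $m_k\le m_{k-1}$. They span a proper subspace, since $m_k\le d-k$. Choose a unit vector $e_k$ in the complement that lies outside this span and is orthogonal to none of the projections. Only finitely many proper subspaces are excluded, so such a vector exists, and Eq. (18) holds. Finally, complete the basis with $e_d$. Since $g_1$ is independent of $e_1,\dots,e_{d-1}$, we also have $g_1^\top e_d\ne0$.

Let $p=\sum_{k<d}m_k=N-d$. On the manifold of orthonormal bases $v=(v_1,\dots,v_d)$, define

$$\Theta(v)=\Big(\sum_{j\le k}(g_i^\top v_j)^2\Big)_{1\le k<d,\ 1\le i\le m_k}\in\mathbb R^p.$$

We claim that $\Theta$ is a submersion at $e$. For $w\in\operatorname{span}(e_{k+1},\dots,e_d)$, rotate $e$ by $\exp(t(we_k^\top-e_kw^\top))$. This fixes $e_1,\dots,e_{k-1}$ and moves $e_k$ with velocity $w$ at $t=0$. The derivative of $\Theta$ vanishes in the blocks before $k$. In block $k$, it equals

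$$\big(2(g_i^\top e_k)(g_i^\top w)\big)_{i\le m_k}.$$

By Eq. (18), this vector ranges over all of $\mathbb R^{m_k}$ as $w$ varies. The differential is block triangular with surjective diagonal blocks, which proves the claim.

A submersion has a continuous local section. Hence, for a small $\tau>0$, there is a continuous family of orthonormal bases $v(y)$ near $e$ with

$$\Theta(v(y))=\Theta(e)+\tau y,\qquad y\in[-1,1]^p.$$

Taking $\tau$ small enough also gives $(g_1^\top v_k(y))^2\ge2\kappa$ for some $\kappa>0$ and all $k,y$. Apply Lemma 2 with $n=d$, $r=0$, and $\eta=\min\{2\tau,\kappa\}$. On the boundary of the cube, some coordinate of $\Theta(v(y))-\Theta(v(-y))$ has absolute value $2\tau$, which gives (a). Eq. (14) gives (b). A sufficient target has regret zero, so $q\ge d+p=N$.

**Part (ii).** For $m\ge d-1$, we have $N=D$, and the full matrix attains the bound.

We next show that $T_{\rm mom}$ is sufficient on any $G$. By Newton's identities, the traces in Eq. (8) determine the eigenvalues. Interpolation then determines a polynomial $\pi$ of degree at most $d-1$ that equals one on the eigenvalues above $\epsilon\lambda_1$ and zero on the others. Thus $P(\Gamma)=\pi(\Gamma)$, and the stored moments determine each $g_i^\top P(\Gamma)g_i$. Linearity in $gg^\top$ gives the costs of all queries in $G$. For $m=1$, the target has $2d-1$ coordinates.

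It remains to treat $m=2$ and $d\ge3$. Use the notation of Eqs. (9)–(10), and put $n=d-2$. The adjugate formula shows that $a,b,c$ are polynomials of degree at most $n-1$. The identity $\det(I+UV)=\det(I+VU)$ gives

$$\det(zI-C+tBB^\top)=\chi\det(I+tM)=\chi+t(a+c)+t^2f.\tag{19}$$

Hence $f$ is a polynomial in $z$ whose coefficients are polynomials in $\Gamma$. Since $\chi f=ac-b^2$, its degree is at most $n-2$, with $f=0$ when $n=1$. Therefore $\chi+f$ is monic of degree $n$, and $T_{\rm pl}$ is a polynomial map.

To decode it, set $t=\mathrm i$ in Eq. (19). The resulting polynomial

$$H=\chi-f+\mathrm i(a+c)$$

is the characteristic polynomial of $C-\mathrm iBB^\top$. An eigenvalue of this matrix with unit eigenvector $x\in\mathbb C^n$ has imaginary part $-\|B^\top x\|^2\le0$. Let $H^*$ be obtained by conjugating the coefficients of $H$. Using $\chi f=ac-b^2$, we find

$$HH^*=(\chi-f)^2+(a+c)^2=(\chi+f)^2+(a-c)^2+4b^2.\tag{20}$$

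The target determines the right side. The roots of $H$ consist of the roots of $HH^*$ in the open lower half-plane, with the same multiplicities, and the real roots of $HH^*$, with half their multiplicities. Since $H$ is monic, the target determines $H$. It therefore determines $\chi-f$ and $a+c$, and then $\chi,a,b,c$ and $M$.

Let $E$ be the $d\times2$ matrix of the first two basis vectors. Schur complementation gives

$$\det(zI-\Gamma)=\chi\det(zI-A-M),\qquad E^\top(zI-\Gamma)^{-1}E=(zI-A-M)^{-1}.\tag{21}$$

The first identity determines the spectrum. Summing the residues of the second at the distinct eigenvalues above $\epsilon\lambda_1$ gives $E^\top P(\Gamma)E$. This determines the cost of every query in the plane, so $q_G\le3d-3$.

**Part (iii).** The bounds $D$ and $d+s(d-1)$ were proved above. For independent queries, $s=m$ and $d+m(d-1)=N+m(m-1)/2$.

For the bound $2N+1$, we combine the standard band Lanczos reduction with the projection argument of Whitney (1936). Choose orthonormal coordinates in which the first $m$ basis vectors span the same space as $G$. Let $E$ be the matrix of those vectors. The polynomial map

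$$\mu(\Gamma)=\big((\operatorname{tr}\Gamma^j)_{1\le j\le d},\ (E^\top\Gamma^jE)_{1\le j<d}\big)$$

is sufficient by the interpolation argument above.

Given $\Gamma$, extend the columns $w_1,\dots,w_m$ of $E$ to an orthonormal basis. Choose $w_{j+m}$ successively so that $\Gamma w_j\in\operatorname{span}(w_1,\dots,w_{j+m})$ for $1\le j\le d-m$. In this basis, the $(i,j)$ entry of $\Gamma$ vanishes when $|i-j|>m$, and the value of $\mu$ is unchanged. Symmetric matrices with this band structure form a vector space $\mathcal B$ of dimension $\sum_{j=0}^m(d-j)=N$. Thus $\mu(\mathbb S^d)=\mu(\mathcal B)$.

Suppose $\nu:\mathbb S^d\to\mathbb R^J$ is a linear image of $\mu$ with the same fibers, and $J>2N+1$. The set

$$\{t(\nu(X)-\nu(X')):t\in\mathbb R,\ X,X'\in\mathcal B\}$$

is a polynomial image of $\mathbb R^{2N+1}$, so it has measure zero in $\mathbb R^J$. Projecting along a vector outside this set lowers $J$ by one without changing the fibers. Starting from $\mu$ and repeating gives a sufficient target of dimension at most $2N+1$. Finally, $md/2\le N\le2md$, so $q_G=\Theta(md)$.

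**Part (iv).** The $s$ ridge costs of the queries chosen in Section 4.1 form a continuous sufficient target. For the lower bound, let $U=\operatorname{span}\{gg^\top:g\in G\}$. For $X\in U$ with $\|X\|_{\rm op}=1/(4\rho)$, put

$$\Gamma(X)=\big(I/(2\rho)+X\big)^{-1}-\rho I\in\mathbb S^d_+.$$

If $q<s$, the Borsuk–Ulam theorem gives such an $X$ with $T(\Gamma(X))=T(\Gamma(-X))$. Sufficiency implies $g^\top Xg=0$ for every $g\in G$. Then $X\in U\cap U^\perp$, contradicting $X\ne0$. $\square$

*Proof of Corollary 1.* When $d=4$, Eq. (4) covers every value of $m$. $\square$

*Proof of Proposition 1.* Lemma 1 holds on any domain of geometries. Since $P$ is invariant under positive scaling, $\Gamma\mapsto T(\Gamma/\operatorname{tr}\Gamma)$ extends a continuous sufficient target to all positive definite matrices.

Repeat the proof of Lemma 2 with $\alpha_1=\beta_1=1$. Every matrix in Eq. (17) is now positive definite, and $\Psi$ does not depend on $x_1$. When the other parameters are zero, Eq. (16) shows that $\Psi$ has no zero on $E_1$. Perform steps $2,\dots,n$, and apply the Borsuk–Ulam theorem in the variables $(x_2,\dots,x_n,y)$. The conclusion becomes $q\ge n+p-r-1$. The family constructed for Theorem 1(i) then gives $q\ge N-1$.

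For the upper bounds, the trace constraint makes one coordinate of each optimal target redundant. Omit one diagonal entry from the full matrix, and omit $\operatorname{tr}\Gamma$ from $T_{\rm mom}$. From $T_{\rm pl}$, omit the coefficient of $z^{d-3}$ in $\chi+f$, which equals $-\operatorname{tr}C=\operatorname{tr}A-1$. $\square$

### A.4 Proof of the Regret Bounds

*Proof of Theorem 2.* The statement about randomized rules follows from Lemma 1. The zero values follow from Theorem 1.

**Part (i).** For $X\in\mathbb S^d$, let $X_+$ and $X_-=(-X)_+$ be its positive and negative parts. Fix $L>0$ and a continuous target with $q<D$. The map $X\mapsto T(X_+)-T(X_-)$ is continuous and odd, so it vanishes at some $X$ with $\|X\|_{\rm op}=L$. After negating $X$ if necessary, there is a unit vector $g$ with $X_+g=Lg$ and $X_-g=0$.

The null-exposure costs of these two matrices in direction $g$ are $0$ and $1$. Their ridge costs are $1/(L+\rho)$ and $1/\rho$. Lemma 1 gives the lower bounds, on letting $L\to\infty$ in the ridge case. The matching upper bounds hold because the costs lie in $[0,1]$ and $[0,1/\rho]$, respectively.

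**Upper bounds in parts (ii) and (iii).** Put $\varphi_n(t)=\min\{1,n\max\{t,0\}\}$. Then

$$g^\top P(\Gamma)g=\sup_{n\ge1}\ g^\top\varphi_n\big(\Gamma-\epsilon\lambda_1(\Gamma)I\big)g.$$

The left side is therefore lower semicontinuous. Each set $C_i$ in Eq. (12) is closed and contains zero, so the $i$th coordinate of $T_{\rm lev}$ vanishes exactly on $C_i$. The vanishing coordinates locate the cost in an interval of length $1/(j+1)$. By Lemma 1, the regret is at most $1/(j+1)$.

Take $j=q$ for one query. For $m$ queries, concatenate their targets with $j=\lfloor q/m\rfloor$ and pad with zeros. The regret is at most $1/(\lfloor q/m\rfloor+1)\le2m/(m+q)$.

**Lower bound in part (ii).** Let $G=\{g\}$ and $\ell=q+1\le2d-1$. Put $\eta=1/\ell$, $n=\lceil\ell/2\rceil$, and $p=\lfloor\ell/2\rfloor$. For $y\in[-1,1]^p$, define

$$b_0=0,\qquad b_k(y)=\Big(2k-\frac12+\frac{y_k}2\Big)\eta\quad(1\le k\le p).$$

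If $\ell$ is odd, also set $b_n=(2n-1)\eta=1$. For all $y,y'$ and $1\le k\le n$,

$$b_{k-1}(y')\le(2k-2)\eta<(2k-1)\eta\le b_k(y)\le1.\tag{22}$$

Complete $g$ to an orthonormal basis $g,z_1,\dots,z_{d-1}$. Put $w_0=g$, $\sigma_k=\sqrt{(1-b_k)/(1-b_{k-1})}$, and $\gamma_k=\sqrt{1-\sigma_k^2}$. Define successively

$$v_k=\gamma_kw_{k-1}+\sigma_kz_k,\qquad w_k=\sigma_kw_{k-1}-\gamma_kz_k.$$

The index $k=d$ occurs only when $\ell=2d-1$. In that case $\sigma_d=0$, and we simply take $v_d=w_{d-1}$.

Each step is an orthogonal change of basis, so the $v_k$ are orthonormal and continuous in $y$. Induction gives $(g^\top w_{k-1})^2=1-b_{k-1}$ and $(g^\top v_k)^2=b_k-b_{k-1}$. Hence $g^\top P_k(y)g=b_k(y)$.

Condition (a) of Lemma 2 holds because $|b_k(y)-b_k(-y)|=\eta|y_k|$ for $k\le p$. Condition (b) follows from Eq. (22) with $y'=-y$. A target with regret below $\eta$ would therefore have dimension at least $n+p=q+1$. Thus $R_G(q)\ge1/(q+1)$.

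**Lower bound in part (iii).** We need many independently varying inner products between queries and eigenvectors. The equations $h=0$ will keep their matrix small enough in operator norm to be completed to an orthonormal family.

Let $M$ be the largest power of two not exceeding $\min\{m,d/2\}$, so that $M>m/4$. Let $L$ be the smallest power of two that is at least $\max\{1,2q/M\}$. Since $q\le md/32$,

$$q\le ML/2,\qquad L\le\max\{1,16q/m\}\le d/2.\tag{23}$$

Put $a=\min\{L,M\}$ and $J=M/a$. Divide $M$ of the queries into $J$ groups $(g_{j,i})_{i\le a}$. We have $M+JL=M+\max\{M,L\}\le d$. These $M$ queries can therefore be extended to an orthonormal system by vectors $z_{j,k}$, for $j\le J$ and $k\le L$.

The parameter of Lemma 2 is $y=(Z_1,\dots,Z_J)$, where $Z_j\in[-1,1]^{L\times a}$. Thus $p=ML$. Put $t=\lfloor a/4\rfloor$. For a matrix $Z$ with singular values $\sigma_1\ge\dots\ge\sigma_a$, obtain $S(Z)$ by replacing each $\sigma_i$ with $\max\{\sigma_i-\sigma_{t+1},0\}$. The map $S$ is continuous and odd, and $\operatorname{rank}S(Z)\le t$.

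Following the diagonal construction of Cubitt et al. (2008), define a linear map $\Lambda:\mathbb R^{L\times a}\to\mathbb R^{t(L+a-1)}$. For each diagonal offset $c$ and each integer $0\le e<t$, it records $\sum_i i^eZ_{i+c,i}$, where the sum runs over that diagonal. Every nonzero matrix in $\ker\Lambda$ has rank greater than $t$. Indeed, by the Vandermonde determinant, its nonzero diagonal of largest offset has at least $t+1$ nonzero entries. The rows and columns through $t+1$ of them form an invertible triangular submatrix.

Set $h(y)=(\Lambda S(Z_j))_{j\le J}$. This map is continuous and odd, and it has

$$r=Jt(L+a-1)\le ML/2$$

components. On $Y=h^{-1}(0)$, every $S(Z_j)$ vanishes. The first $t+1$ singular values of $Z_j$ are then equal, so

$$\|Z_j\|_{\rm op}^2\le\frac{\|Z_j\|_{\rm F}^2}{t+1}\le\frac{aL}{t+1}\le4L.$$

Let $H$ consist of the first $a$ columns of the Sylvester Hadamard matrix of order $L$. Its entries are $\pm1$, and $\|H\|_{\rm op}=\sqrt L$. For $y\in Y$, the matrices

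$$W_j=\frac{2H+Z_j}{4\sqrt L}\tag{24}$$

have operator norm at most one. Hence the $L$ rows of $\big[\,W_j\ \ (I-W_jW_j^\top)^{1/2}\,\big]$ are orthonormal and continuous in $y$. Read these rows as coordinates with respect to $g_{j,1},\dots,g_{j,a},z_{j,1},\dots,z_{j,L}$. Listing them for all $j$ gives $n=JL$ orthonormal vectors $v_k(y)$. Their inner products with the queries of their own group are the entries of $W_j$.

Put $\eta=1/(32L)$. Every entry of $W_j$ has square at least $1/(16L)=2\eta$, so Eq. (14) gives condition (b). If $y\in Y$ is on the boundary of the cube, some entry of some $Z_j$ equals $\pm1$. For the corresponding vector $v_k$ and query $g$,

$$\big|(g^\top v_k(y))^2-(g^\top v_k(-y))^2\big|=\frac{9-1}{16L}\ge2\eta.$$

Since $v_kv_k^\top=P_k-P_{k-1}$, condition (a) holds at index $k$ or $k-1$.

By Lemma 2, a target with regret below $\eta$ would have $q\ge n+p-r>ML/2$. This contradicts Eq. (23). Therefore

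$$R_G(q)\ge\frac1{32L}\ge\frac1{32\max\{1,16q/m\}}\ge\frac1{512}\cdot\frac m{m+q}.\qquad\square$$
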